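# RIGID PREFERENCES: WHEN PAIRWISE VERDICTS DETERMINE THE HIDDEN CRITERIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ranking does not reveal the criteria behind it, since every increasing function of a utility produces the same verdicts. We show that intransitive verdicts can reveal them. Let $n$ options have hidden scores in $\mathbb R^m$, drawn independently from a bounded density that is continuous and positive on an open convex domain. Let each pair be decided by the signs of $M$ linear forms in the score difference, none of them redundant. We prove that the verdicts determine the scores up to an affine map exactly when any $M-1$ of the forms span the dual space. In that case, with high probability, every model with at most $m$ dimensions and $M$ forms that errs on a small fraction $\varepsilon$ of the pairs has recovered the scores of 99% of the options to within $O(\varepsilon+1/n)$. The model may learn its own rule and assign scores arbitrarily. For the MAX-GAP rule of FULCRUM, the condition holds exactly when there are at least four criteria, and an accurate MAX-GAP model with no more criteria than the truth then recovers them individually. Under the spanning condition, the optimal error from $k$ noiseless random comparisons per option, $k$ large, is $\Theta(1/k+1/n)$. Bounded label noise costs at most a factor $\log k$. For MAX-GAP with noiseless labels and $k\ge C\log n$, polynomial time costs at most the same factor. Constants depend on the rule, the score distribution and the noise bound.

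## 1 INTRODUCTION

A preference model built on several criteria is usually expected to explain its verdicts as well as predict them. FULCRUM (Anonymous, 2027) does this with the MAX-GAP rule: the criterion on which two options differ most decides the pair and serves as the explanation. The criterion scores are inputs to that model. If they must instead be learned from the verdicts, accurate prediction need not make the explanation true.

With three criteria it does not. MAX-GAP is then a majority vote among the three pair sums $s_1+s_2$, $s_1+s_3$ and $s_2+s_3$. Doubling the last sum for every option, and solving for new scores, preserves every verdict. It sends the score differences $(3,1,0)$ and $(3,2,0)$ to $(2.5,1.5,0.5)$ and $(2,3,1)$. Two pairs that were decided by the same criterion are now decided by different ones. A fourth criterion blocks this move, because
$$(s_1+s_2)+(s_3+s_4)=(s_1+s_3)+(s_2+s_4),$$
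so the sums can no longer be stretched separately.

This raises two questions. Which comparison rules have verdicts that determine their hidden criteria? And how far from those criteria can an accurate model be? We answer both for polyhedral rules, for randomly drawn options, and for models no larger than the truth.

- *Identification.* A rule determines its scores up to an affine map if and only if its linear forms still span after any one is removed. On all but any fixed fraction of the options, the score error is then at most a constant times the prediction error plus $1/n$. The competing model needs no continuity, boundedness or knowledge of the rule (Theorem 1).
- *Attribution.* For MAX-GAP the threshold is four criteria. From there on, an accurate MAX-GAP model finds the criteria up to their order, their origins and one common unit, and names the true deciding criterion on most pairs (Theorem 2).
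- *Learning.* We determine the optimal noiseless recovery rate. We come within a logarithmic factor of it under label noise and, for noiseless MAX-GAP, in polynomial time (Theorem 3).

Sections 2 and 3 fix the setting, Sections 4 and 5 state the results, and Appendix A proves them.

## 2 PROBLEM SETTING AND THE IDENTIFIABILITY GAP

There are $n$ options with hidden scores $s_1,\dots,s_n\in\mathbb R^m$, drawn independently from a law $\mu$. Throughout, $\mu$ is concentrated on an open convex set $\Omega$, on which its density is bounded, continuous and positive. Gaussian and uniform scores qualify, and the criteria may be dependent. Option $v$ beats option $w$ when $f(s_v-s_w)=+1$, and only such verdicts are observed. We write $|\cdot|$ for the maximum norm. "With high probability" means with probability tending to one as $n\to\infty$, with $f$ and $\mu$ fixed.

Latent representations of intransitive preferences include matchup vectors (Chen & Joachims, 2016), majority-vote models (Makhijani & Ugander, 2019) and low-rank tournaments (Rajkumar et al., 2022). Anonymous (2027) bounds the number of tournaments that MAX-GAP can express and does not address recovery of the scores from finite data. Our question is when such a representation is unique. In unsupervised learning, latent factors generally are not (Locatello et al., 2019).

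Two earlier lines of work are closest. In ordinal embedding, comparisons of Euclidean distances determine a dense point set up to similarity (Kleindessner & von Luxburg, 2014). Arias-Castro (2017) and Ellenberg & Jain (2019) give rates for embeddings that satisfy the comparisons exactly. There the metric is known and each observation involves three or four points. Second, an order isomorphism of a cone is affine when each extreme ray lies in the span of the others (Alexandrov, 1967; see Lemmens et al., 2019). Our spanning condition is an analogue of that hypothesis. Those theorems concern exact bijections of a continuum that preserve a transitive order. We treat a finite sample, an intransitive relation, a learned rule and a positive error rate.

## 3 POLYHEDRAL RULES AND THEIR MODELS

**Definition 1 (Polyhedral rule).** A *polyhedral rule* is an odd function
$$f(d)=\Phi\big(\operatorname{sgn}u_1(d),\dots,\operatorname{sgn}u_M(d)\big)\in\{\pm1\}.$$
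Its *walls* $u_1,\dots,u_M$ are nonzero, pairwise non-proportional linear forms on $\mathbb R^m$. The components of the set where no wall vanishes are the *chambers*. Each wall $u_l$ must have a *facet*: a component of $\{u_l=0,\ u_j\ne0\text{ for all }j\ne l\}$ across which $f$ changes sign. The rule is *braced* if every $M-1$ of its walls span $(\mathbb R^m)^*$.

Examples include linear utilities, majority votes, and the sign of any odd, bias-free ReLU network in $d$ that is almost everywhere nonzero. A transitive polyhedral rule has one wall, because its positive and negative regions are both convex. Hence every braced rule is intransitive.

For $m\ge2$, MAX-GAP is
$$f(d)=\operatorname{sgn}\big(\max_i d_i+\min_i d_i\big)=\max_i\min_{j\ne i}\operatorname{sgn}(d_i+d_j). \tag{1}$$
Its walls are the $\binom m2$ pair sums. The wall $d_i+d_j$ has a facet through the point with $d_i=1$, $d_j=-1$ and all other coordinates small and positive.

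**Definition 2 (Model).** A *model* consists of arbitrary points $t_1,\dots,t_n\in\mathbb R^{m'}$, linear forms $U_1,\dots,U_{M'}$ and a function $\Phi':\{\pm1\}^{M'}\to\{\pm1\}$. We require the generic condition that no $U_j$ takes the same value on two options. The model predicts $\Phi'\big((\operatorname{sgn}U_j(t_v-t_w))_j\big)$. Its *error* $\varepsilon$ is the number of mispredicted ordered pairs divided by $n^2$. It is *no larger than the truth* if $m'\le m$ and $M'\le M$.

## 4 RIGIDITY RESULTS

### 4.1 Which rules determine their scores

**Theorem 1 (Rigidity).** *Let $f$ be a polyhedral rule.*

*(a) Suppose $f$ is braced, and let $\theta\in(0,1)$. There are $\varepsilon_0,C>0$ such that, with high probability, the following holds for every model no larger than the truth with error $\varepsilon\le\varepsilon_0$. We have $m'=m$ and $M'=M$. After renumbering the model's forms, there are $\lambda_l\ne0$ and $b_l$ such that all but $\theta n$ options $v$ satisfy*
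$$|\lambda_lU_l(t_v)+b_l-u_l(s_v)|\le C(\varepsilon+1/n)\qquad\text{for all }l. \tag{2}$$
*Moreover, one invertible affine map $S$ satisfies $|S(t_v)-s_v|\le C(\varepsilon+1/n)$ for these options.*

*(b) Suppose $f$ is not braced. There are $c>0$ and a map $h:\mathbb R^m\to\mathbb R^m$ preserving every verdict such that, with high probability, every affine $S$ has $|S(h(s_v))-s_v|>c$ for at least half of the options.*

Part (a) holds for all models at once, so it applies however the scores were computed or trained. Exceptional options are unavoidable, since a model can move $\varepsilon n/2$ options anywhere. A bound on the dimension is also needed: in dimension $M$, each $u_l(s_v)$ can be stored in its own coordinate and distorted by any increasing function.

### 4.2 The threshold for MAX-GAP

**Theorem 2 (Four criteria).** MAX-GAP *is braced if and only if $m\ge4$. Let $m\ge4$ and $\theta\in(0,1)$. There are $\varepsilon_0,C>0$ such that, with high probability, every* MAX-GAP *model with at most $m$ criteria and error $\varepsilon\le\varepsilon_0$ has these properties.*

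*(a) It has exactly $m$ criteria.*

*(b) For some $\lambda>0$, permutation matrix $\Pi$ and vector $b$, all but $\theta n$ options satisfy*
$$|\lambda\Pi t_v+b-s_v|\le C(\varepsilon+1/n).$$

*(c) After relabeling by $\Pi$, its deciding criterion is the true one on all but a fraction $\theta$ of the pairs.*

The transformations in (b) preserve all verdicts, so this ambiguity cannot be reduced. In particular, the verdicts fix the relative units of the criteria.

### 4.3 From verdicts to orders to scores

The proof has three stages. Call a model with $M$ forms *$\tau$-faithful* on a set $G$ of options if, for all $l$ and all $v,w\in G$,
$$u_l(s_v-s_w)>\tau\quad\Longrightarrow\quad U_l(t_v-t_w)>0.$$
Call a model *$\rho$-aligned* if $M'=M$ and, after renumbering and negating forms, two conditions hold. First, $\Phi'=\Phi$ on the sign vector of every chamber. Second, the model is $\rho$-faithful on a set $G_0$ that omits at most $\rho n$ options. In the next three statements $f$ is braced, and an option is "in $V$" when its true score is.

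**Proposition 1 (Counting walls).** *For every $\rho>0$ there is $\varepsilon_0>0$ such that, with high probability, every model with $M'\le M$ and $\varepsilon\le\varepsilon_0$ is $\rho$-aligned.*

**Proposition 2 (Sharpening the orders).** *Every $a\in\Omega$ lies in an open cube $V$, with closure in $\Omega$, that has the following property. For every $\beta>0$ there are $\rho,\varepsilon_0,C>0$ such that, with high probability, every $\rho$-aligned model with $\varepsilon\le\varepsilon_0$ is $C(\varepsilon+1/n)$-faithful on a set containing all but $\beta n$ of the options in $V$.*

**Proposition 3 (From orders to scores).** *Let $u_1,\dots,u_m$ be a basis, and let $a$ and $V$ be as above. There is an open neighborhood $B\subseteq V$ of $a$ such that for every $\beta'>0$ there are $\beta,\tau_0,C>0$ for which the following holds with high probability. Let $C/n\le\tau\le\tau_0$. Suppose a model is $\tau$-faithful on a set containing all but $\beta n$ of the options in $V$, and $U_1,\dots,U_m$ is a basis of its dual space. Then there are $\lambda_l\ne0$ and $b_l$ with*
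$$|\lambda_lU_l(t_v)+b_l-u_l(s_v)|\le C\tau$$
*for all $l$ and all but $\beta'n$ of the options in $B$.*

The first stage shows that each true wall uses up one of the model's forms. The second makes the loss linear in $\varepsilon$. The third uses the linear relations among the walls to rule out nonlinear distortions.

## 5 LEARNING THE CRITERIA FROM SAMPLED COMPARISONS

Suppose we observe the verdicts on $kn$ independent, uniformly random ordered pairs, where $k\ge2$ may depend on $n$. An estimate $t_1,\dots,t_n\in\mathbb R^m$ has *precision $r$* if some affine $S$ satisfies $|S(t_v)-s_v|\le r$ for all but $\theta n$ options.

**Theorem 3 (Recovery rates).** *Fix $\theta\in(0,1/2)$. For suitable $c,C>0$, the following hold with high probability.*

*(a) Let $f$ be braced and $k\ge C$. With noiseless labels, some estimator has precision $C(1/k+1/n)$. If labels are flipped independently, each with probability at most a fixed $\eta<1/2$, then minimizing training error over models no larger than the truth gives precision $C(\log k/k+1/n)$.*

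*(b) For any polyhedral $f$, any given estimator fails to have precision $c(1/k+1/n)$, even with noiseless labels.*

*(c) Let $f$ be* MAX-GAP *with $m\ge4$, let the labels be noiseless, and let $k\ge C\log n$. A polynomial-time algorithm, using finitely many constants that depend on $\mu$ and $\theta$, has precision $C(\log k/k+1/n)$ with $S$ of the form in Theorem 2(b).*

The exponents do not depend on $m$. Since (a) is derived from Theorem 1, part (b) also shows that the order $\varepsilon+1/n$ in that theorem cannot be improved.

## 6 CONCLUSION

**Limitations.** The constants come partly from compactness, and we do not track their dependence on $m$, $\mu$ or $\theta$. The results therefore give no numerical guarantee at a particular sample size. They do not cover rules with curved boundaries, such as FULCRUM's soft gate, or models larger than the truth. The polynomial-time guarantee assumes noiseless labels. We do not know whether the factor $\log k$ is needed under noise.

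**Conclusion.** For randomly drawn options, a spanning condition decides whether a polyhedral rule's verdicts determine its scores. When it holds, a model no larger than the truth cannot predict well without recovering most of those scores. For MAX-GAP with four or more criteria, accurate prediction by such a MAX-GAP model thus certifies its explanations on most pairs.

## A PROOFS

### A.1 A SAMPLING LEMMA

Let $\mu_n$ be the empirical law of the scores. A *bin of length $b$* is an interval $[ib,(i+1)b)$ with $i\in\mathbb Z$.

**Lemma 1.** *Fix $\beta>0$, a bounded Borel set, and finitely many affine functions $y_j$. A* box *is a subset of that set defined by interval constraints on the $y_j$. There is $C_0$ such that, with $\delta=C_0/n$ and with high probability, $|\mu_n(E)-\mu(E)|\le\beta$ for every set*
$$E=\text{box}\cap\Big\{\big|\textstyle\sum_j\chi_j(y_j)\big|>\gamma\Big\},$$
*where $\gamma\in\mathbb R$ and each $\chi_j$ is constant on bins of length $\delta$.*

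*Proof.* Use the indicators of the $O(1/\delta)$ relevant bins as features. The second set is then a union of two halfspaces, so the class has VC dimension $O(1/\delta)$. The expected largest deviation is $O(\sqrt{1/(\delta n)})=O(C_0^{-1/2})$ (Boucheron et al., 2005). The bounded-differences inequality completes the proof. □

The lemma covers boxes, and boxes intersected with unions of bins. All bin lengths below are multiples of $\delta$.

### A.2 PROPOSITION 1 (COUNTING WALLS)

Since $\mu_n\to\mu$ weakly, it suffices to prove a deterministic statement. Given configurations with $\mu_n\to\mu$ and models with $M'\le M$ and errors tending to zero, some subsequence is eventually $\rho$-aligned. Note that $m\ge2$, since $f$ is braced.

Choose an option uniformly at random. Record its true score and its ranks under $U_1,\dots,U_{M'}$, divided by $n$. Along a subsequence, $M'$ and $\Phi'$ are constant and this record converges in law to some $(X,R)$. Here $X\sim\mu$ and each $R_j$ is uniform on $[0,1]$. For an independent copy $(X',R')$, ties have probability zero, so
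$$f(X-X')=\Phi'(\operatorname{sgn}(R-R'))\qquad\text{almost surely}. \tag{3}$$
Let $\kappa_x$ be the conditional law of $R$ given $X=x$. For a wall $u_l$, fix a facet $P$ and a vector $e$ with $u_l(e)=1$. There is $\sigma\in\{\pm1\}$ with $f(d+he)=\sigma\operatorname{sgn}h$ for each $d\in P$ and all small $h\ne0$. A *slice* is a nonempty set $\Omega\cap\{u_l=c\}$.

**Step 1: true ties force model ties.** Let $\Lambda$ be Lebesgue measure on $\{(x,y)\in\Omega^2:x-y\in P\}$. We claim that, for $\Lambda$-almost every $(x,y)$, independent $r\sim\kappa_x$ and $r'\sim\kappa_y$ almost surely agree in some coordinate.

By Fubini's theorem, for almost every $h$, identity (3) holds conditionally on $(X,X')=(x+he,y)$ for $\Lambda$-almost every $(x,y)$ with $x+he\in\Omega$. Translation is continuous in $L^1_{\rm loc}$. Apply this to $x\mapsto\int\varphi\,d\kappa_x$ for a countable dense set of continuous functions $\varphi$. We obtain two sequences of such $h$, tending to zero from above and from below, along which $\kappa_{x+he}\to\kappa_x$ weakly for almost every $x$.

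The set of tie-free pairs $(r,r')$ with $\Phi'(\operatorname{sgn}(r-r'))=+1$ is open. Along one of the two sequences it eventually has $\kappa_{x+he}\otimes\kappa_y$-measure zero. By the portmanteau theorem it has $\kappa_x\otimes\kappa_y$-measure zero. The other sequence handles the value $-1$, proving the claim.

**Step 2: each wall uses its own form.** Let $E_{lj}$ be the event that $R_j$ is an atom of the conditional law of $R_j$ given $u_l(X)$. Two conditionally independent copies can tie, up to a null set, only at an atom. Every $x\in\Omega$ has a nonempty relatively open set of partners $y$ in its slice with $x-y\in P$. Step 1 therefore gives $\Pr(\bigcup_jE_{lj})=1$ for every $l$.

For $l\ne l'$, we claim $\Pr(E_{lj}\cap E_{l'j})=0$. Otherwise, enumerating the atoms measurably gives functions $g,g'$ such that
$$R_j=g(u_l(X))=g'(u_{l'}(X))$$
with positive probability. The law of $(u_l(X),u_{l'}(X))$ is absolutely continuous with respect to that of two independent Gaussians. Two independent variables agree, up to a null set, only at values in a fixed countable set. So $R_j$ would have an atom, although it is uniform.

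Consequently
$$M\le\sum_{l,j}\Pr(E_{lj})\le M'\le M.$$
Thus $M'=M$, and almost surely there is a permutation $\pi$ such that $E_{lj}$ occurs exactly when $j=\pi(l)$.

**Step 3: the permutation is constant.** By Steps 1 and 2, the label $(\pi(l),R_{\pi(l)})$ is the same at $x$ and $y$, almost surely for $\Lambda$-almost every $(x,y)$. Every point of a slice has a relative neighborhood $V$, and a nonempty relatively open set $W$ in that slice, with $V-W\subseteq P$. On almost every slice the label is therefore locally almost surely constant. Slices are connected, so the label is a function of $u_l(X)$.

Fix $j$, and let $A_l$ be the set of values of $u_l$ at which $\pi(l)=j$. Let $Z_l$ consist of those $x\in\Omega$ for which every neighborhood of $u_l(x)$ meets $A_l$ in positive measure. The sets $Z_l$ are closed in $\Omega$. They cover almost all of $\Omega$, hence all of it. They are also disjoint: near a point of $Z_l\cap Z_{l'}$, linear independence of $u_l$ and $u_{l'}$ would give $\pi(l)=\pi(l')=j$ with positive probability.

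Since $\Omega$ is connected, only one $Z_l$ is nonempty. So $\pi$ is constant. After renumbering, $R_l=\varphi_l(u_l(X))$ for measurable functions $\varphi_l$ whose level sets are null.

**Step 4: each $\varphi_l$ is monotone.** Fix any $c\in u_l(\Omega)$. Choose nonempty, relatively open and relatively compact sets $V,W$ in its slice with $\overline V-\overline W\subseteq P$. Consider the pairs $(x+he,\,y+h'e)$ with $(x,y)\in V\times W$. For small $h,h'$, their true verdict is $\sigma\operatorname{sgn}(h-h')$.

Each $u_j$ with $j\ne l$ is nonconstant on the slice. Translation is continuous in measure and $\varphi_j$ has null level sets. Hence, for all small $h,h'$, the $M-1$ model signs indexed by $j\ne l$ equal their values at $h=h'=0$ on at least nine tenths of $V\times W$.

For $b\in\{\pm1\}$, let $g(b)$ be the majority value of $\Phi'$ over $V\times W$ when coordinate $l$ is set to $b$ and the other coordinates take those values. By (3),
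$$g\big(\operatorname{sgn}(\varphi_l(c+h)-\varphi_l(c+h'))\big)=\sigma\operatorname{sgn}(h-h')$$
for almost all small $(h,h')$. So $g$ is a bijection, and $\varphi_l$ is strictly monotone near $c$ up to a null set. This holds at every $c$, and the direction is locally constant. Negating $U_l$ if necessary, we may take $\varphi_l$ to be increasing.

Since $R_l$ is uniform, $R_l=F_l(u_l(X))$, where $F_l$ is the distribution function of $u_l(X)$. Along the subsequence, the normalized rank of $U_l(t_v)$ therefore differs from $F_l(u_l(s_v))$ by a quantity tending to zero in probability. As $F_l$ is continuous and strictly increasing on $u_l(\Omega)$, this gives $\rho$-faithfulness outside $\rho n$ options. Every chamber contains $X-X'$ with positive probability, so (3) gives $\Phi'=\Phi$ on its sign vector. □

### A.3 PROPOSITION 2 (SHARPENING THE ORDERS)

For each $l$, choose $d$ in a facet of $u_l$ with $a-d\in\Omega$. Choose small open cubes $V\ni a$ and $W_l\ni a-d$ with closures in $\Omega$. We arrange that, for $x\in V$, $y\in W_l$ and $j\ne l$, the value $u_j(x-y)$ has the sign of $u_j(d)$ and absolute value at least some $c>0$.

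Shrink $V$ so that $u_l(\overline V)\subset u_l(W_l)$ for every $l$. A short bin of length $b$ near $u_l(V)$ then cuts from $W_l$ a set of $\mu$-measure at least $c'b$.

Take $\rho<\min(c,\beta)$. For $v,z\in G_0$ lying in $V$ and $W_l$ respectively, the model gets all signs other than the $l$th right. It therefore predicts this pair correctly exactly when $U_l$ and $u_l$ order the pair in the same way.

Let $b$ be the least multiple of $\delta$ exceeding $4\varepsilon/(c'\beta)$. Call a bin $I$ near $u_l(V)$ *poor* if fewer than $\tfrac12n\,\mu(W_l\cap\{u_l\in I\})$ options of $G_0$ lie in $W_l\cap\{u_l\in I\}$. Let $E$ be the part of $W_l$ covered by poor bins. Lemma 1 gives
$$\mu(E)-\beta\le\mu_n(E)\le\rho+\tfrac12\mu(E),$$
so the poor bins have total length $O(\beta)$.

Discard an option $v$ in $V$ if any of the following holds:

- it is outside $G_0$;
- for some $l$, the bin just below that of $u_l(s_v)$ is poor;
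- more than $\varepsilon n/\beta$ pairs $(v,z)$ are mispredicted.

By Lemma 1 and Markov's inequality, $O(\beta)n$ options are discarded.

Let $v,w$ remain, with $u_l(s_v-s_w)>2b$. The bin just below that of $v$ lies strictly between their values. It contains at least $c'bn/2>2\varepsilon n/\beta$ options of $G_0$ in $W_l$. One of them, $z$, is compared correctly with both $v$ and $w$, so
$$U_l(t_v)>U_l(t_z)>U_l(t_w).$$
The model is thus $2b$-faithful on the remaining options, and $2b=O((\varepsilon/\beta)+\delta)$. Rescaling $\beta$ finishes the proof. □

*Remark 1.* This proof needs to count only the errors on pairs $(v,z)\in G_0^2$ that lie in one of the sets $V\times W_l$.

### A.4 PROPOSITION 3 (FROM ORDERS TO SCORES)

Implied constants here depend on $f,\mu,a,V$ but not on $\beta$ or $\tau$. We take $\beta$ small, and then $\tau_0$ small compared with $\beta$. Let $G$ be the set of options in $V$ on which the model is faithful.

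Fix $l>m$. Renumber, center at $a$ and rescale the basis walls to obtain coordinates $x_1,\dots,x_m$ with two properties. The cube $[-2m,2m]^m$ lies in $V$, and $u_l-u_l(a)$ is a multiple of
$$x_0:=x_1+\dots+x_p.$$
Here $p\ge2$, because walls are not proportional. Put $a_i=1$ for $1\le i\le p$ and $a_i=0$ for $i>p$.

Write $U_l=\sum_{i=1}^m\alpha_iU_i$. Set $Y_0(v)=U_l(t_v)$ and $Y_i(v)=\alpha_iU_i(t_v)$, so that
$$Y_0=Y_1+\dots+Y_m. \tag{4}$$
Increase $\tau$ by a constant factor, making it a multiple of $\delta$. Then each $Y_i$ is weakly monotone in $x_i$, in a fixed direction, on pairs in $G$ whose $x_i$-values differ by more than $\tau$.

**Step 1: a doubling bound.** Let $\Delta(r)$ be the maximum, over $0\le i\le m$, of the oscillation of $Y_i$ on the options of $G$ with $|x_i|\le r$. We claim
$$\Delta(3r/2)\le m\,\Delta(r)\qquad\text{for }1/32\le r\le m. \tag{5}$$
For each $i$ there is a point $z$ with $x_i(z)=7r/4$ and $|x_j(z)|\le7r/8$ for every other $j\in\{0,\dots,m\}$:

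- for $i=0$, set $z_1=z_2=7r/8$;
- for $1\le i\le p$, set one other coordinate of index at most $p$ to $-7r/8$;
- set all unspecified coordinates to zero.

For small $\beta$, Lemma 1 provides options $v^\pm\in G$ whose values of $x_0,\dots,x_m$ are within $r/16$ of those of $\pm z$. By monotonicity, $Y_i(v^-)$ and $Y_i(v^+)$ enclose the values of $Y_i$ on $\{|x_i|\le3r/2\}$. By (4), they differ by at most $m\Delta(r)$. This proves (5).

Since $Y_0$ has no ties, $\Delta(m)>0$. Divide all the $Y_i$ by $\Delta(m)$. Iterating (5) gives $\Delta(1/32)\ge c>0$.

**Step 2: passing to step functions.** Use bins of length $\tau$, and consider options of $G$ with $|x_i|\le m$. On each bin, let $\chi_i$ be the value of $Y_i$ at one such option. On an empty bin, copy the value from any occupied one. Then $\chi_i$ has oscillation at most 1.

By monotonicity, the oscillations of $Y_i$ within bins of a given parity sum to at most 1. Put $\gamma=\tau/\beta$. The bins with oscillation above $\gamma$ therefore have total length at most $2\beta$. By Lemma 1, all but $O(\beta)n$ options in $[-1,1]^m$ satisfy $|Y_i-\chi_i(x_i)|\le\gamma$ for every $i$. Applying (4), and Lemma 1 once more, gives
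$$\chi_0(x_0)=\sum_{i=1}^m\chi_i(x_i)+O(\gamma) \tag{6}$$
on $[-1,1]^m$, outside a set of Lebesgue measure $O(\beta)$.

**Step 3: solving the approximate equation.** This step combines the self-correction idea of Blum et al. (1993) with the stability argument of Hyers (1941). Write $D_h\chi(y)=\chi(y+h)-\chi(y)$, and let $e_i$ be the coordinate vectors.

Fix $|h|\le1/2$ and $i\ge2$. The points $x+he_i$ and $x+a_ihe_1$ have the same $x_0$. Comparing (6) at these points gives
$$D_h\chi_i(x_i)=a_iD_h\chi_1(x_1)+O(\gamma) \tag{7}$$
for $x\in[-1/2,1/2]^m$ outside measure $O(\beta)$.

Take $i=2$ and fix a typical $x_2$. For *every* $|h|\le1/2$ we obtain a number $g(h)\in[-1,1]$ such that $D_h\chi_1(y)=g(h)+O(\gamma)$ for $y\in[-1/2,1/2]$ outside measure $O(\beta)$.

For $|h|,|h'|\le1/4$, choose $y\in[-1/4,1/4]$ typical for $h$ and $h+h'$, with $y+h$ typical for $h'$. This gives
$$g(h+h')=g(h)+g(h')+O(\gamma).$$
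Let $\lambda=4g(1/4)$ and $\tilde g(h)=g(h)-\lambda h$, so that $\tilde g(1/4)=0$. For $h\in[0,1/4]$, the value $2\tilde g(h)$ equals $\tilde g(2h)$ up to $O(\gamma)$. If $2h>1/4$, it also equals $\tilde g(2h-1/4)$ up to $O(\gamma)$. Hence
$$2\sup_{[0,1/4]}|\tilde g|\le\sup_{[0,1/4]}|\tilde g|+O(\gamma).$$
Also $g(h)+g(-h)=O(\gamma)$. Therefore $g(h)=\lambda h+O(\gamma)$ for $|h|\le1/4$.

By (7), for each such $h$ and each $i\ge1$, we have $D_h\chi_i(y)=a_i\lambda h+O(\gamma)$ outside measure $O(\beta)$. Fubini's theorem lets us fix a base point in $[-1/8,1/8]$ that is typical for all $h$ outside measure $O(\beta)$. It follows that
$$\chi_i(y)=a_i\lambda y+b_i+O(\gamma)$$
on $[-1/8,1/8]$ outside measure $O(\beta)$. Since $|\lambda|\tau\le4\gamma$, the exceptional set can be taken to be a union of bins.

By Lemma 1 and (4), all but $O(\beta)n$ options in $(-1/8,1/8)^m$ lie in $G$ and satisfy
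$$Y_i=a_i\lambda x_i+b_i+O(\gamma)\quad(i\ge1),\qquad Y_0=\lambda x_0+b_0+O(\gamma). \tag{8}$$

**Step 4: the slope is bounded below.** Choose two such options, one in $(1/16,1/8)^m$ and one in $(-1/8,-1/16)^m$. For every $i$, their values enclose those of $Y_i$ on $\{|x_i|\le1/32\}$. Thus
$$c\le\Delta(1/32)\le m|\lambda|/4+O(\gamma).$$
For small $\tau_0$, this bounds $|\lambda|$ below. Dividing (8) by $\lambda$ expresses each of $x_0,\dots,x_p$, up to $O(\gamma)$, as a nonconstant affine function of the corresponding model form.

This proves the conclusion for $u_l$ and for every basis wall in its expansion. Since $f$ is braced, every basis wall occurs in the expansion of some $u_l$ with $l>m$. Let $B$ be the intersection of the neighborhoods obtained for these $l$. □

### A.5 THEOREM 1 (RIGIDITY)

(a) Number the walls so that $u_1,\dots,u_m$ is a basis. Choose a compact convex $K\subset\Omega$ with $\mu(K)>1-\theta/4$. Cover $K$ by finitely many neighborhoods $B$ from Proposition 3, with centers in $K$. Their overlap graph is connected.

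Choose $\beta'$ so small that the exceptional options in all these neighborhoods number at most $\theta n/2$. We also require every nonempty overlap to contain, for each $l$, two options that are exceptional for no neighborhood and whose $u_l$-values differ by a fixed constant. Propositions 3, 2 and 1, in that order, then supply $\beta$, $\rho$ and $\varepsilon_0$.

The model is $\rho$-aligned. For small $\rho$, every sign pattern of $(u_1,\dots,u_m)$ occurs with margin above $\rho$ on some pair in $G_0$. It therefore also occurs for $(U_1,\dots,U_m)$. A nontrivial relation $\sum\alpha_iU_i=0$ would exclude a pattern agreeing with the signs of the nonzero $\alpha_i$. So $U_1,\dots,U_m$ are independent, and $m'=m$.

Propositions 2 and 3 now give (2) in each neighborhood, with error $O(\tau)$ for $\tau=\varepsilon+1/n$, but with local coefficients. Fix $l$, and let $L,L'$ be the affine functions of $U_l$ belonging to two overlapping neighborhoods. They agree to within $O(\tau)$ at two options whose $L$-values are bounded and differ by a constant. Hence
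$$|L'-L|=O(\tau)(1+|L|)$$
everywhere. Composing along paths in the finite overlap graph gives a single choice of coefficients for all the neighborhoods. This proves (2). Finally, define $S$ by $u_i(S(t))=\lambda_iU_i(t)+b_i$ for $i\le m$.

(b) Some $M-1$ walls, say $u_2,\dots,u_M$, vanish on a vector $e\ne0$. Choose a linear form $w$ with $w(e)=1$, proportional to $u_1$ if $u_1(e)\ne0$. Put
$$h(x)=x+w(x)^3e.$$
Each wall is unchanged or transformed by an increasing function, so every verdict is preserved.

Take linear coordinates $(w,y)$ with $y(e)=0$. For affine $S$, the function $w(S(h(x))-x)$ has the form
$$\alpha w^3+(\alpha-1)w+\text{an affine function of }y.$$
Some coefficient has magnitude at least $1/2$. Nonzero polynomials vanish on null sets. By compactness of the unit sphere of coefficients, there is $c'>0$ such that each of these polynomials has magnitude at most $c'$ on a set of $\mu$-measure at most $1/4$. These sets form a VC class, so uniform convergence completes the proof. □

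### A.6 THEOREM 2 (FOUR CRITERIA)

Identify the pair sums with the edges of the complete graph $K_m$. For $m\le3$ the walls are independent, so the rule is not braced. For $m\ge4$ they span, and each edge lies on a 4-cycle, whose alternating sum is zero. So the rule is braced.

We use two further facts. A dependent set of at most four edges is a 4-cycle, with that unique relation. Any two edges of $K_m$, for $m\ge4$, lie on a common 4-cycle.

Apply Theorem 1 with a sufficiently small $\theta$. This gives (a). Call the options satisfying (2) *good*, and put $\tau=\varepsilon+1/n$. Their true scores are bounded by construction, and they include the vertices of a simplex of volume bounded below. For a permutation $\pi$ of the edges and numbers $\nu_l\ne0$, good options satisfy
$$u_{\pi(l)}(t_v)=\nu_l\big(u_l(s_v)+O(\tau)\big)+\text{const}.$$

Substitute this into a 4-cycle relation among the left-hand sides. The resulting form $\sum\pm\nu_lu_l$ has norm $O(\tau\max|\nu_l|)$, with the maximum over its four terms. For small $\tau$, these four walls must be dependent. They therefore form a 4-cycle, and their values $|\nu_l|$ agree up to a factor $1+O(\tau)$. Hence $\nu_l=\sigma_l\nu(1+O(\tau))$ for all $l$, with one $\nu>0$ and signs $\sigma_l$.

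The $m$-dimensional subspaces $\{(\sigma_lu_l(x))_l:x\in\mathbb R^m\}$ and $\{(u_{\pi(l)}(y))_l:y\in\mathbb R^m\}$ are now within $O(\tau)$ of each other. There are finitely many choices of $(\pi,\sigma)$, so for small $\tau$ they coincide. We obtain an invertible linear map $A$ with $u_{\pi(l)}\circ A=\sigma_lu_l$ and
$$t_v=\nu\big(As_v+O(\tau)\big)+\text{const}\qquad\text{for good }v.$$

The map $A$ permutes the chambers. Each chamber contains, at a fixed distance from all walls, the difference of two good options in $G_0$. An aligned model predicts that pair correctly, so $f\circ A=f$.

By (1), $f$ never decreases when a pair sum crosses zero upward, and it increases at a facet. Thus every $\sigma_l=+1$. Consequently $A$ preserves both
$$\sum_lu_l(d)=(m-1)\sum_id_i\qquad\text{and}\qquad\sum_lu_l(d)^2=(m-2)\sum_id_i^2+\Big(\sum_id_i\Big)^2.$$
So $A$ is orthogonal, and $\pi$ preserves adjacency of edges.

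By Whitney's theorem (1932), an adjacency-preserving permutation of the edges of $K_m$ comes from a permutation of the vertices when $m\ge5$. For $m=4$, it may in addition exchange every edge with its complement. That exchange is the map $d\mapsto\frac12(\sum_id_i)\mathbf 1-d$. It negates $(3,-1,-1,-1)$ and so does not preserve $f$. Hence $A$ is a permutation matrix, proving (b).

On a pair of good options, the two deciding criteria can differ only if the two largest true gaps are within $O(\tau)$ of each other. The fraction of such pairs tends to zero as $\tau\to0$ and $n\to\infty$. This proves (c). □

### A.7 THEOREM 3 (RECOVERY RATES)

**(a)** Linear orders cannot shatter a set of pairs that contains a cycle, so their VC dimension is at most $n-1$. A model's predictions are a Boolean function of at most $M$ linear orders. By Sauer's lemma, the class of models has VC dimension $O(n)$.

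For a class of VC dimension $V$, the learner of Hanneke (2016) attains error $O((V+\log(1/q))/N)$ from $N$ noiseless examples, with probability $1-q$. With $q=e^{-n}$, this is $O(1/k)$. Output a model, no larger than the truth, that disagrees with this predictor on the fewest pairs. Its error is at most twice as large, and Theorem 1 applies.

Under noise, put $\zeta=\log k/k$. The relative VC inequalities (Boucheron et al., 2005) bound the sampling deviation of every event $E$ in a class of dimension $O(n)$ by $O(\sqrt{\Pr(E)\zeta}+\zeta)$, with high probability. Apply this to the flipped and to the unflipped examples in a model's set of mispredicted pairs. For a minimizer of training error, the flipped examples are at least as numerous as the unflipped ones. Hence
$$(1-2\eta)\varepsilon=O\big(\sqrt{\varepsilon\zeta}+\zeta\big),$$
so $\varepsilon=O(\zeta)$. Theorem 1 applies again.

**(b)** Put $k'=\min(k,n)$ and $r=c/k'$. Condition on the sampled pairs and on the estimator's randomness. Fix a set $T$ of $q=\lceil n/2\rceil$ options, and condition also on the scores outside $T$.

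The labels are determined by the signs of at most $Mk'n$ affine functions of the remaining $mq$ variables. By the bound on the number of regions of a hyperplane arrangement, there are at most $(Ck')^{mq}$ possible outputs, apart from a null set.

Fix an output $t$. A maximum-volume basis among the vectors $(t_v,1)$, $v\in T$, has at most $m+1$ members and expresses all the others with coefficients in $[-1,1]$. Suppose an affine image of $t$ is within $r$ of the truth on $T$. Then each remaining $s_v$ is within $(m+2)r$ of a fixed combination of the true scores of the basis options. Since the density is bounded, this has probability at most $(Cr)^{m(q-m-1)}$.

A union bound over $T$ and the outputs bounds the probability of success by
$$2^n\,(Ck')^{mq}\,(Cc/k')^{m(q-m-1)}.$$
The net power of $k'$ is $m(m+1)$, and $k'\le n$. The bound therefore tends to zero for small $c$. Finally, $1/k'\ge\frac12(1/k+1/n)$.

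**(c)** Split the sample into three parts, one for each stage below. Let $\rho$ be as in A.5, and take $\rho'>0$ small compared with $\rho$ and with the margins in A.3. The constants $K$, $\gamma$ and $\xi$ below are then chosen in that order.

*Coarse fit.* Rounding the true scores to a suitable fixed grid of $L$ points mispredicts at most a fraction $\xi$ of the pairs, counting ties as errors. The resulting prediction matrix has $L^2$ constant blocks, so its max-norm is at most $L$.

Minimize the empirical hinge loss over matrices of max-norm at most $L$, which is a semidefinite program. This class has Rademacher complexity $O(L/\sqrt k)$ (Srebro & Shraibman, 2005). The signs of the solution therefore have error $O(\xi)$.

Assigning grid points to options so as to match these signs is a binary constraint problem over a fixed alphabet. It can be solved to within $\xi n^2$ constraints in randomized polynomial time (Andersson & Engebretsen, 2002). After a small perturbation to remove ties, we have a MAX-GAP model $t^0$ of error $O(\xi)$. By Theorem 2, taking $\xi$ small makes $t^0$ arbitrarily accurate on an arbitrarily large fraction of the options, up to scale, permutation and translation.

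Rescale $t^0$ so that the median of $|t^0_v-t^0_w|$ matches its value under $\mu$. For each of the $m!$ permutations, translate so that the coordinate medians match those of $\mu$, and run the next two stages. In every run, $t^0$ is close to a permuted translate of $s$ on most options. In one *correct* run, it is close to $s$ itself.

*Screening.* Fix a compact polytope $K\subset\Omega$ with $\mu(K)>1-\rho'/2$. There is $\gamma>0$ such that, for $x'\in K$ and $x\in\mathbb R^m$,
$$\mu\{y:f(x-y)\ne f(x'-y)\}\le3\gamma\quad\Longrightarrow\quad|x-x'|\le\rho'. \tag{9}$$
Otherwise, take a sequence of counterexamples with $\gamma\to0$, along which $x'$ converges and each $u_l(x)$ converges to some $c_l\in[-\infty,\infty]$. In the limit,
$$\Phi\big((\operatorname{sgn}(c_l-u_l(y)))_l\big)=f(x'-y)$$
for almost every $y\in\Omega$. The right side jumps across an open piece of $\{u_l(y)=u_l(x')\}$. This forces $c_l=u_l(x')$ for every $l$, contradicting $|x-x'|>\rho'$.

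Keep $v$ if $t^0_v\in K$ and $t^0$ mispredicts at most a fraction $\gamma$ of the second-part comparisons involving $v$. Since $k\ge C\log n$, Chernoff's bound estimates every option's error rate to within $\gamma/2$.

Consider the correct run, with $\xi$ small. All but $\rho'n$ options are kept. Replacing the partners' coarse scores by their true scores, and then $\mu_n$ by $\mu$, changes an option's error rate by at most $\gamma$. This holds uniformly, because thin slabs have small measure and the relevant sets form a VC class. So (9) gives $|t^0_v-s_v|\le\rho'$ for *every* kept option.

*Linear program.* Call a pair of kept options *$l$-usable* if $|u_j(t^0_v-t^0_w)|>4\rho'$ for all $j\ne l$ and, given those signs, the formula (1) depends on the $l$th sign. Find scores $t$ with $|t_v-t^0_v|\le\rho'$ such that, on every $l$-usable pair in the third part, $u_l(t_v-t_w)$ strictly has the sign of the label. This is a linear program in which we maximize a common slack.

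In the correct run the true scores are feasible. Output a solution from any feasible run that keeps all but $\rho'n$ options, perturbed to remove ties.

After undoing that run's permutation and translation, $t$ is within $2\rho'$ of $s$ on a set $G_0$ of kept options omitting at most $2\rho'n$ options. So the model is $\rho$-aligned. It predicts every sampled usable pair correctly. By the VC bound in (a), it errs on only $O(n^2\log k/k)$ usable pairs in total.

For small $\rho'$, all pairs counted in Remark 1 are usable. The arguments of A.5 and A.6 use the model only through its alignment and Proposition 2. They therefore apply with $\varepsilon=O(\log k/k)$ and give the stated precision. □
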